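# Minimax target policies for selling inventory at bounded prices with quadratic storage cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far any data-driven method can improve on sample average approximation (SAA) in an infinite-horizon inventory problem with independent prices in $[0,1]$, quadratic storage cost, discount factor $\beta$ and $N$ price samples. Among target-inventory policies, which include SAA and model predictive control (MPC), we find the minimax regret from the worst opening price exactly, for every $N$ and $\beta$. It is attained by adding $\sqrt N$ fictitious prices to the sample, and it is smaller than the worst-case regret of SAA by the factor $(1+N^{-1/2})^2$. An explicit lower bound shows that policies which keep learning can do little better when $N$ is large. Finally, fix $\beta$ and let $N\to\infty$. Policies that never hold more stock than SAA, a class containing MPC and several robust models, can obtain a fraction $\Theta_0\approx0.59$ of the best possible reduction in worst-case regret, and no more. Here $\Theta_0$ is the de Gennes constant.

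## 1 Introduction

When a stochastic control problem must be solved from data, the usual approach is to replace the unknown distribution by the empirical one and apply dynamic programming. This is sample average approximation (SAA). Model predictive control (MPC) plans with the sample mean alone, and so appears to waste information.

Keehan, Philpott and Anderson [10] showed that MPC can nevertheless do better out of sample. They study a merchant who sells a fixed stock at random prices and pays a convex storage cost. MPC wins in their experiments with right-skewed prices and small samples, and its advantage for exponential prices is unbounded as the discount factor tends to 1. They trace this to the fact that MPC sells at least as much as SAA, and they interpret MPC as a distributionally robust model. Their results compare two policies on particular distributions, which leaves open the question:

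> How much can any policy improve on the worst-case performance of SAA, and how much of that improvement is available by selling more?

We answer it for the quadratic cost used in the examples of [10], with prices in $[0,1]$ and initial stock at least the discount factor $\beta$. Performance is measured by expected regret against a seller who knows the distribution.

From the worst opening price, the worst-case regret of SAA with $N$ samples is
$$\frac{\beta^2}{2N\,(1+\sqrt{1-\beta})^2},$$
and that of MPC is no smaller. Among policies that sell down to a price-dependent target computed from the sample, the least possible value is
$$\frac{\beta^2}{2\,(1+\sqrt N)^2\,(1+\sqrt{1-\beta})^2}.$$
It is attained by a modification of SAA that costs no more to compute. Policies that also learn from incoming prices can reduce this value by a fraction of at most $4/\sqrt N$, and by a fraction $O(1/N)$ for fixed $\beta$.

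For fixed $\beta$ and $N\to\infty$, policies that never hold more stock than SAA can obtain exactly the fraction $\Theta_0\approx0.59$ of the best possible reduction in worst-case regret. This last result also holds when the opening price is random, as it is in [10].

Exact finite-sample results of this kind are known for the single-period newsvendor [2, 11]. For multistage problems, recent work gives convergence rates and sample complexity bounds [15, 16]. We know of no earlier closed-form finite-sample minimax policy for a multistage problem with a nonparametric noise distribution. In static problems, robust or optimistic models can beat SAA for a given distribution [1, 7], although regular modifications of SAA cannot gain at first order [12]. Our gains are of second order in $N$, and the policies need no knowledge of the distribution.

Several of our tools are classical. The use of $\sqrt N$ fictitious observations is due to Hodges and Lehmann [8], and Phadia [14] applied it to distribution functions. The use of the Cramér–Rao bound as a differential inequality comes from [9]. Levit [13] and Bickel [3] linked second-order minimax risk to eigenvalue problems. Running maxima are a standard device in asset selling [4]. Our contributions are the exact reduction of the control problem to an estimation problem, the treatment of continued learning, and the sharp constant for one-sided policies.

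Section 2 states the model and derives a formula for the regret of any policy. Section 3 computes worst-case regrets and finds the minimax target policy. Section 4 treats policies that keep learning, and Section 5 treats policies that sell at least as much as SAA.

## 2 The inventory problem and its regret

The stochastic inventory control problem of [10] is
$$\text{SIC:}\qquad \max\ \mathbb E\Big[\sum_{t=1}^\infty\beta^{t-1}\big(P_tu_t-C(x_t)\big)\Big],\qquad x_t=x_{t-1}-u_t,\quad u_t\in[0,x_{t-1}].$$
The seller sees the price $P_t$ before choosing the sale $u_t$. The price distribution is unknown, but a sample $q_1,\dots,q_N$ with $N\ge1$ is available. Two assumptions are in force throughout.

**Assumption 1.** The prices $P_2,P_3,\dots$ and the samples $q_1,\dots,q_N$ are independent, with a common distribution $\mathbb P$ on $[0,1]$. Atoms are allowed.

**Assumption 2.** The storage cost is $C(x)=\frac12x^2$, the discount factor satisfies $0<\beta<1$, and $x_0\ge\beta$.

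A change of units covers prices in $[0,p_U]$ and $C(x)=\frac12\kappa x^2$ with $x_0\ge\beta p_U/\kappa$. All regrets are then multiplied by $p_U^2/\kappa$.

A *policy* chooses $u_t$ from the sample, the prices $P_1,\dots,P_t$ and independent randomization. Given the opening price $P_1=p\in[0,1]$, let $\operatorname{Reg}(\pi,\mathbb P,p)$ be the optimal value of SIC under $\mathbb P$ minus the expected reward of $\pi$. The expectation includes the sample. We use two worst-case criteria:
$$R_{\max}(\pi)=\sup_{\mathbb P,\,p}\operatorname{Reg}(\pi,\mathbb P,p),\qquad R_{\rm avg}(\pi)=\sup_{\mathbb P}\int\operatorname{Reg}(\pi,\mathbb P,p)\,\mathbb P(dp).$$
The first is a guarantee from every opening price. The second draws the opening price from $\mathbb P$. We write $R$ in statements that hold for either criterion.

A *target policy* chooses a function $w\ge0$ from the sample, possibly at random, and then sets $x_t=\min\{x_{t-1},w(P_t)\}$. For a distribution $\mathbb Q$ on $[0,1]$ define
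$$z_{\mathbb Q}(p)=\beta\,\mathbb E_{\mathbb Q}[(P-p)_+]-(1-\beta)p.$$
The *plug-in policy* for $\mathbb Q$ is the target policy with $w=(z_{\mathbb Q})_+$. By [10, Proposition 1] it solves SIC when prices follow $\mathbb Q$. SAA takes $\mathbb Q$ to be the empirical distribution, and MPC takes the point mass at the sample mean.

Let $M_t=\max\{P_1,\dots,P_t\}$. The function $z_{\mathbb Q}$ is decreasing and at most $\beta\le x_0$. A plug-in policy therefore has
$$x_t=z_{\mathbb Q}(M_t)_+\quad\text{and}\quad(M_t-P_t)u_t=0.\tag{1}$$

**Proposition 1.** *Let $D(x,z)=\frac12(x-z_+)^2+x(-z)_+$. For every policy $\pi$,*
$$\operatorname{Reg}(\pi,\mathbb P,p)=\sum_{t=1}^\infty\beta^{t-1}\,\mathbb E\big[D(x_t,z_{\mathbb P}(M_t))+(M_t-P_t)u_t\big].\tag{2}$$

*Proof.* All the series below converge absolutely. Summation by parts gives
$$\sum_{t\ge1}\beta^{t-1}M_tu_t=px_0+\sum_{t\ge1}\beta^{t-1}x_t(\beta M_{t+1}-M_t).$$
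Now $M_{t+1}=M_t+(P_{t+1}-M_t)_+$, and $P_{t+1}$ is independent of $(x_t,M_t)$. So the expected reward of $\pi$ is
$$px_0+\sum_{t\ge1}\beta^{t-1}\,\mathbb E\big[x_tz_{\mathbb P}(M_t)-\tfrac12x_t^2-(M_t-P_t)u_t\big].$$
Each bracket is at most $\frac12(z_{\mathbb P}(M_t)_+)^2$. By (1), the plug-in policy for $\mathbb P$ attains this bound at every stage, so it is optimal. Subtracting, and using $\frac12(z_+)^2-xz+\frac12x^2=D(x,z)$, gives (2). ∎

Both terms inside the expectation in (2) are nonnegative. Considering the signs of $z$ and $\hat z$ separately shows that
$$D(\hat z_+,z)\le\tfrac12(\hat z-z)^2.\tag{3}$$

## 3 Worst-case out-of-sample performance

For $\theta\in[0,1]$ put $g(\theta)=1-\beta+\beta\theta$, and define the weight
$$\omega(\theta)=\frac1{g(\theta)}\ \text{ for }R_{\max},\qquad\omega(\theta)=\frac{1-\theta}{g(\theta)}\ \text{ for }R_{\rm avg}.$$
Both weights are decreasing. We also write
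$$\rho=\sqrt{1-\beta},\qquad\lambda=\frac{\rho}{1+\rho}.$$
Expanding both sides verifies the identity
$$\theta(1-\theta)+(\theta-\lambda)^2=\frac{g(\theta)}{(1+\rho)^2}.\tag{4}$$

### 3.1 Reduction to two prices

Let $\mathbb P_\theta$ put mass $\theta$ at 1 and mass $1-\theta$ at 0. Under $\mathbb P_\theta$ the number $K$ of samples equal to 1 is binomial with parameters $N$ and $\theta$. Write $\operatorname{Reg}_\theta(\pi)$ for the regret under $\mathbb P_\theta$, with opening price 0 for $R_{\max}$ and a random opening price for $R_{\rm avg}$.

Let $X_s$ be the stock $x_{s+1}$ that $\pi$ would hold if the first $s+1$ prices were all 0. This depends only on the sample and the randomization. Let $S$ be an independent random variable with
$$\Pr(S=s)=g(\theta)\beta^s(1-\theta)^s,\qquad s=0,1,\dots.$$
Keep only the terms of (2) with $M_t=0$. Since $z_{\mathbb P_\theta}(0)=\beta\theta$, we obtain
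$$R(\pi)\ge\operatorname{Reg}_\theta(\pi)\ge\tfrac12\,\omega(\theta)\,\mathbb E\big[(X_S-\beta\theta)^2\big].\tag{5}$$
For plug-in policies the second inequality is an equality, because they hold nothing once the price 1 has appeared.

These distributions are the worst case for a large family of policies. Let $G:\{0,\dots,N\}\to[0,1]$ be nondecreasing, and let $K(y)$ be the number of samples exceeding $y$. Define a distribution $\mathbb Q_G$ on $[0,1]$ by
$$\mathbb Q_G(P>y)=G(K(y)),\qquad0\le y<1.$$
Let $\pi_G$ be its plug-in policy, and let $r_G(\theta)=\mathbb E[(G(K)-\theta)^2]$ for binomial $K$.

**Lemma 2.** *Under either criterion,*
$$R(\pi_G)=\max_\theta\operatorname{Reg}_\theta(\pi_G)=\frac{\beta^2}{2}\max_{\theta\in[0,1]}\omega(\theta)\,r_G(\theta).$$

*Proof.* Under $\mathbb P_\theta$ we have $X_s=\beta G(K)$, so $\operatorname{Reg}_\theta(\pi_G)=\frac12\beta^2\omega(\theta)r_G(\theta)$. It remains to bound the regret under a general $\mathbb P$.

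Put $\theta(y)=\mathbb P(P>y)$ and $e(y)=G(K(y))-\theta(y)$. Then $\mathbb E[e(y)^2]=r_G(\theta(y))$, and
$$z_{\mathbb Q_G}(m)-z_{\mathbb P}(m)=\beta\int_0^1\mathbf 1\{m\le y\}\,e(y)\,dy.$$
The sample is independent of the prices. So (1), (2) and (3) bound the regret by
$$\frac{\beta^2}2\int_0^1\!\!\int_0^1\mathbb E[e(y)e(y')]\;\sum_{t\ge1}\beta^{t-1}\Pr(M_t\le\min\{y,y'\})\;dy\,dy'.$$
Under either criterion, the geometric sum is at most $\omega(\theta(\min\{y,y'\}))$. Since $y\mapsto\omega(\theta(y))$ is nondecreasing, this is at most $\sqrt{\omega(\theta(y))\,\omega(\theta(y'))}$. The Cauchy–Schwarz inequality gives
$$|\mathbb E[e(y)e(y')]|\le\sqrt{r_G(\theta(y))\,r_G(\theta(y'))}.$$
The integrand is therefore at most $\max_\theta\omega(\theta)r_G(\theta)$. ∎

**Corollary 3.** *Under either criterion,*
$$R(\mathrm{MPC})\ge R(\mathrm{SAA})=\frac{\beta^2}{2N}\max_\theta\theta(1-\theta)\omega(\theta).$$
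*In particular, $R_{\max}(\mathrm{SAA})=\beta^2/\big(2N(1+\rho)^2\big)$.*

*Proof.* SAA is $\pi_G$ with $G(j)=j/N$, for which $r_G(\theta)=\theta(1-\theta)/N$. For $R_{\max}$, identity (4) shows that the maximum is $(1+\rho)^{-2}$, attained at $\theta=\lambda$. When all samples and prices lie in $\{0,1\}$, MPC and SAA both have target $\beta K/N$ at price 0 and target 0 at price 1. Hence $\operatorname{Reg}_\theta(\mathrm{MPC})=\operatorname{Reg}_\theta(\mathrm{SAA})$ for every $\theta$. ∎

It follows that no policy gains more than $1/(2N)$ in expectation over SAA, for any distribution on $[0,1]$ and any $\beta$. The unbounded advantage found in [10] for exponential prices cannot occur here.

### 3.2 The minimax target policy

Add to the sample fictitious prices of total weight $\sqrt N$, with a share $\lambda$ at 1 and the rest at 0. This gives
$$\mathbb Q^*=\frac{\sum_{i=1}^N\delta_{q_i}+\sqrt N\,\big(\lambda\delta_1+(1-\lambda)\delta_0\big)}{N+\sqrt N}.$$
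Let $\pi^*$ be the plug-in policy for $\mathbb Q^*$. Its target is
$$w^*(p)=\Bigg(\beta\,\frac{\sum_i(q_i-p)_++\lambda\sqrt N\,(1-p)}{N+\sqrt N}-(1-\beta)p\Bigg)_+.$$

**Proposition 4.** *For every $N\ge1$ and $\beta\in(0,1)$,*
$$\min_{\text{target policies }\pi}R_{\max}(\pi)=R_{\max}(\pi^*)=\frac{\beta^2}{2(1+\sqrt N)^2(1+\rho)^2}.\tag{6}$$

*Proof.* We have $\pi^*=\pi_G$ with $G(j)=(j+\lambda\sqrt N)/(N+\sqrt N)$. By (4),
$$r_G(\theta)=\frac{N\theta(1-\theta)+N(\lambda-\theta)^2}{(N+\sqrt N)^2}=\frac{g(\theta)}{(1+\sqrt N)^2(1+\rho)^2}.\tag{7}$$
So Lemma 2 gives the stated value of $R_{\max}(\pi^*)$.

For any target policy, $X_s=X:=\min\{x_0,w(0)\}$ for all $s$. Let $f$ be the beta density with parameters $\lambda\sqrt N$ and $(1-\lambda)\sqrt N$, which has mean $\lambda$. Multiply (5) by $g(\theta)f(\theta)$ and integrate to get
$$g(\lambda)\,R_{\max}(\pi)\ge\tfrac12\int_0^1\mathbb E\big[(X-\beta\theta)^2\big]f(\theta)\,d\theta.$$
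The right-hand side is minimized by taking $X$ to be the posterior mean of $\beta\theta$ under the prior $f$, which is $\beta G(K)$. By (7), the minimum is $g(\lambda)$ times the value in (6). ∎

Thus SAA loses the factor $(1+N^{-1/2})^2$, whatever the discount factor. This is $4$ for one sample and $2.25$ for four samples.

The restriction to target policies can be removed if buyers are sometimes absent.

**Corollary 5.** *Extend the model so that each of $P_2,P_3,\dots,q_1,\dots,q_N$ may also take the value "no offer", which forces $u_t=0$. The opening price remains in $[0,1]$. Then $\pi^*$ minimizes $R_{\max}$ over all policies, with the value in (6).*

*Proof.* Treat "no offer" as $-\infty$ in $M_t$, $K(y)$ and $(P-p)_+$, and set $P_tu_t=(M_t-P_t)u_t=0$ in such periods. Proposition 1 and the upper bound in Lemma 2 are unchanged.

For the lower bound, take opening price 0. Let each sample and each later period give the price 1 with probability $\theta$, and no offer otherwise. Every policy must keep the stock $x_1$ while $M_t=0$. So (5) holds with $X_s=x_1$ for all $s$, and the proof of Proposition 4 applies. ∎

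## 4 Policies that keep learning

We return to the original model and allow arbitrary policies. For example, the seller might solve SIC again after adding each new price to the sample. Inequality (5) shows that, against $\mathbb P_\theta$, all such learning is worth at most one extra observation, the geometric variable $S$.

**Lemma 6.** *For any policy $\pi$ and either criterion, there is a smooth function $b$ on $[0,1]$ such that, for $0<\theta<1$,*
$$\frac{2R(\pi)}{\beta^2\omega(\theta)}\ge b(\theta)^2+\frac{(1+b'(\theta))^2}{J(\theta)},\qquad J(\theta)=\frac{N+\beta\theta/g(\theta)^2}{\theta(1-\theta)}.\tag{8}$$
*If $X_s\le\beta K/N$ for all $s$, then $b\le0$.*

*Proof.* Let $a(K,s)=\mathbb E[X_s\mid K]/\beta$. This is bounded, and it does not depend on $\theta$ because $K$ is sufficient for the sample. By Jensen's inequality and (5), the left-hand side of (8) is at least $\mathbb E[(a(K,S)-\theta)^2]$.

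Let $b(\theta)=\mathbb E[a(K,S)]-\theta$. Since $\beta<1$, the series defining this expectation can be differentiated term by term on $[0,1]$. The score of $S$ is $\beta/g(\theta)-S/(1-\theta)$, and $S$ has variance $\beta(1-\theta)/g(\theta)^2$. The Fisher information in $(K,S)$ is therefore
$$\frac N{\theta(1-\theta)}+\frac{\beta}{g(\theta)^2(1-\theta)}=J(\theta),$$
and (8) follows from the Cramér–Rao inequality. The last claim follows from $\mathbb E[K/N]=\theta$. ∎

**Proposition 7.** *Let $\rho_N=\sqrt{1-\beta+1/N}$. For every $N\ge1$, $\beta\in(0,1)$ and every policy $\pi$,*
$$R_{\max}(\pi)\ge\frac{\beta^2}{2(1+\sqrt N)^2(1+\rho_N+1/N)^2}.\tag{9}$$

*Proof.* Write $\tilde R=2R_{\max}(\pi)/\beta^2$. For any real $c$, (8) implies
$$\tilde R\,g\ge b^2+2c\,\theta(1-\theta)(1+b')-c^2\theta^2(1-\theta)^2J.$$
Fix $\alpha\in(0,1)$, and let $f$ be the beta density with parameters $\alpha\sqrt N$ and $(1-\alpha)\sqrt N$. Then
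$$\big(\theta(1-\theta)f\big)'=\sqrt N(\alpha-\theta)f,\qquad I:=\int_0^1\theta(1-\theta)f\,d\theta=\frac{\alpha(1-\alpha)\sqrt N}{1+\sqrt N}.$$
Multiply the inequality by $f$ and integrate. Integrate the term in $b'$ by parts, noting that $\theta(1-\theta)f$ vanishes at both ends. Completing the square in $b$ then gives
$$\tilde R\,g(\alpha)\ge2cI-c^2\int_0^1\big[\theta^2(1-\theta)^2J+N(\alpha-\theta)^2\big]f\,d\theta.$$
Since $g(\theta)\ge\theta$, we have $\theta^2(1-\theta)^2J\le N\theta(1-\theta)+\beta(1-\theta)$. The last integral is therefore at most $(1-\alpha)(N\alpha+\beta)$. Maximizing over $c$ and using $g(\alpha)=\rho^2(1-\alpha)+\alpha$ yields
$$\frac1{(1+\sqrt N)^2\tilde R}\le\Big(\frac{\rho^2}\alpha+\frac1{1-\alpha}\Big)\Big(1+\frac\beta{N\alpha}\Big).$$
Choose $\alpha=\rho_N/(1+\rho_N)$. Since $\rho^2=\rho_N^2-1/N$, the right-hand side equals
$$(1+\rho_N)\Big[1+\rho_N+\frac\beta N-\frac{\rho^2}{N\rho_N}+\frac{\beta\rho^2(1+\rho_N)}{N\rho_N^2}\Big].$$
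The last term in the bracket is at most $1/N+\rho^2/(N\rho_N)$. The whole expression is thus at most $(1+\rho_N)(1+\rho_N+2/N)\le(1+\rho_N+1/N)^2$, which proves (9). ∎

The ratio of (9) to (6) is at least $1-2(\rho_N-\rho+1/N)$. Since $\rho_N-\rho\le\min\{N^{-1/2},1/(2N\rho)\}$, this is at least $1-4/\sqrt N$ for all $\beta$, and it is $1-O(1/N)$ for fixed $\beta$. Table 1 evaluates the formulas at the discount factor used in the experiments of [10].

| $N$ | SAA | $\pi^*$ | Lower bound for all policies |
|---|---|---|---|
| 2 | 0.151 | 0.0517 | 0.0154 |
| 5 | 0.0603 | 0.0288 | 0.0149 |
| 20 | 0.0151 | 0.0101 | 0.00807 |
| 100 | 0.00301 | 0.00249 | 0.00237 |

*Table 1: Worst-case regret $R_{\max}$ for $\beta=0.95$.*

## 5 The limits of selling more

The policy $\pi^*$ sometimes holds more stock than SAA and sometimes less. The mechanism studied in [10] moves in one direction only.

**Definition 8.** A policy is *cautious* if, for every sample and price sequence, it holds no more stock than SAA at every stage.

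MPC is cautious, by Jensen's inequality. More generally, consider a stagewise robust model whose ambiguity set contains the empirical distribution and has a least element $\mathbb Q$ in the increasing convex order. The value function is increasing and convex in the price, so $\mathbb Q$ is a worst case at every stage. The robust policy is then the plug-in policy for $\mathbb Q$, and it is cautious. Examples include the first-moment set of [10], contamination sets and Kolmogorov–Smirnov bands. If $G(j)\le j/N$ for all $j$, then $\pi_G$ arises in this way from the set of distributions that stochastically dominate $\mathbb Q_G$.

When $\beta$ is close to 1, caution costs little. Contaminating the empirical distribution with weight $1/(1+\sqrt N)$ gives $G(j)=j/(N+\sqrt N)$ and $r_G(\theta)=\theta/(1+\sqrt N)^2$. By Lemma 2, this policy has $R_{\max}=\beta^2/(2(1+\sqrt N)^2)$. That is $(1+\rho)^2$ times the value in (6), so the ratio tends to 1 as $\beta\to1$.

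For fixed $\beta$ and large $N$ the answer is different. It involves the de Gennes constant
$$\Theta_0=\inf_{\xi\in\mathbb R}\ \inf_\psi\ \frac{\int_{-\xi}^\infty(\psi'^2+y^2\psi^2)\,dy}{\int_{-\xi}^\infty\psi^2\,dy}\approx0.5901,\tag{10}$$
where $\psi$ ranges over nonzero smooth functions on $[-\xi,\infty)$ with bounded support. No condition is imposed at $-\xi$. The corresponding infimum on the whole line is 1, the lowest eigenvalue of the harmonic oscillator.

We use the following known facts [5; 6, Section 3.2]. We have $0<\Theta_0<1$, and there is a smooth, positive, square-integrable function $\varphi$ on $[-\sqrt{\Theta_0},\infty)$ with
$$\varphi''=(y^2-\Theta_0)\varphi,\qquad\varphi'(-\sqrt{\Theta_0})=0.\tag{11}$$

Let $W(\theta)=\theta(1-\theta)\omega(\theta)$. This vanishes at 0 and 1, and $(\log W)''<0$ on $(0,1)$ because $g(\theta)>\beta\theta$. So $W$ is unimodal, with a unique maximizer $\theta_*$, and $W''(\theta_*)<0$. Put
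$$W_*=W(\theta_*),\qquad v=\theta_*(1-\theta_*),\qquad\tau^2=-\frac{W''(\theta_*)}{2W_*},\qquad\varepsilon=2\tau\sqrt{v/N},$$
with $\tau>0$. For $R_{\max}$, identity (4) gives $\theta_*=\lambda$ and $\varepsilon=2/\sqrt N$.

**Proposition 9.** *Fix $\beta\in(0,1)$ and either criterion. As $N\to\infty$,*
$$\inf_{\text{all }\pi}R(\pi)=R(\mathrm{SAA})\,\big(1-\varepsilon+o(\varepsilon)\big),$$
$$\inf_{\text{cautious }\pi}R(\pi)=R(\mathrm{SAA})\,\big(1-\Theta_0\,\varepsilon+o(\varepsilon)\big).$$
*Both infima allow policies that keep learning. Both are attained to this order by policies $\pi_G$ that only reweight the samples.*

We treat the two statements together, writing $E=1$ for the first and $E=\Theta_0$ for the second. The next lemma supplies the shape of the reweighting.

**Lemma 10.** *For each $\delta\in(0,1)$ there is a compactly supported function $k$ with Lipschitz derivative such that*
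$$k'(y)+k(y)^2\le y^2-(1-\delta)E\qquad\text{for all }y\in\mathbb R.$$
*When $E=\Theta_0$, we can take $k\le0$.*

*Proof.* We first find $k_0$, with locally Lipschitz derivative and at most linear growth, such that $k_0'+k_0^2\le y^2-E$. For $E=1$, take $k_0(y)=-y$.

For $E=\Theta_0$, take $k_0=\varphi'/\varphi$ on $[-\sqrt{\Theta_0},\infty)$ and $k_0=0$ to the left of this interval. By (11), $k_0'+k_0^2=y^2-\Theta_0$ on the interval, and $k_0=k_0'=0$ at its endpoint. To the left, the required inequality holds because $y^2\ge\Theta_0$.

To see that $k_0\le0$, note that $\varphi'$ decreases from 0 on $[-\sqrt{\Theta_0},\sqrt{\Theta_0}]$ and increases afterwards. It cannot return to 0, since $\varphi$ is positive and square-integrable.

To bound the growth, let $d=-k_0-y$. For $y\ge0$ we have $d'=d(d+2y)+\Theta_0-1$, which is at least $d^2-1$ when $d\ge0$. If $d$ exceeded 1 at some $y\ge0$, it would blow up at a finite point, which is impossible. Hence $|k_0(y)|\le y+1$ for $y\ge0$.

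Now let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1,1]$ and zero outside $[-2,2]$. For $A\ge1$ put $a(y)=(1-\delta)\chi(y/A)$ and $k=ak_0$. Since $0\le a\le1$,
$$k'+k^2\le a\,(y^2-E)+a'k_0.$$
For $|y|\le A$, the right-hand side is $(1-\delta)(y^2-E)$, as required. For $|y|>A$, it is at most $(1-\delta)y^2+c_1$, where $c_1$ is independent of $A$ by the linear growth of $k_0$. This is at most $y^2-E$ once $\delta A^2\ge c_1+1$. ∎

*Proof of Proposition 9.* Put $\sigma=\sqrt\varepsilon/\tau$ and $\eta=\varepsilon\sigma/2$. These are of order $N^{-1/4}$ and $N^{-3/4}$, respectively. Write $\theta=\theta_*+\sigma y$. Then
$$\frac{N\eta^2}v=\frac{2\eta}\sigma=\varepsilon,\qquad W(\theta)=W_*\big(1-\varepsilon y^2+o(\varepsilon)\big),\tag{12}$$
uniformly for $y$ in bounded sets. By Corollary 3, $R(\mathrm{SAA})=\beta^2W_*/(2N)$.

*Lower bound.* Suppose that, for some constant $c$ and infinitely many $N$, a policy in the class under consideration has $R(\pi)\le R(\mathrm{SAA})(1-c\varepsilon)$. We show that $c\le E$.

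Take $b$ from Lemma 6 and write $b(\theta)=\eta\,k(y)$. If $\pi$ is cautious then $X_s\le\beta K/N$, so $k\le0$. Multiplying (8) by $J$ and dropping $b'^2$ gives
$$Jb^2+1+2b'\le\Big(1+\frac{\beta\theta}{Ng(\theta)^2}\Big)\frac{W_*(1-c\varepsilon)}{W(\theta)}.$$
Uniformly for bounded $y$, the right-hand side is $1+\varepsilon(y^2-c)+o(\varepsilon)$. Also $Jb^2=\varepsilon k^2(1+o(1))$ and $2b'=\varepsilon k'$, by (12). Thus, for any $\delta\in(0,1)$ and any bounded interval, there is an $N$ for which
$$(1-\delta)k^2+k'\le y^2-c+\delta\tag{13}$$
holds throughout that interval.

In the cautious case, take $\xi$ and $\psi$ as in (10), and let the interval contain the support of $\psi$. Since $k\le0$,
$$\int_{-\xi}^\infty k'\psi^2=-k(-\xi)\psi(-\xi)^2-2\int_{-\xi}^\infty k\psi\psi'\ \ge\ -2\int_{-\xi}^\infty k\psi\psi'.$$
Multiply (13) by $\psi^2$, integrate, and use $(1-\delta)k^2\psi^2-2k\psi\psi'\ge-\psi'^2/(1-\delta)$. This gives
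$$(c-\delta)\int_{-\xi}^\infty\psi^2\le\int_{-\xi}^\infty\Big(\frac{\psi'^2}{1-\delta}+y^2\psi^2\Big).$$
Letting $\delta\to0$ and taking the infimum yields $c\le\Theta_0$. For unrestricted policies, take $\psi$ compactly supported in $\mathbb R$. There is then no boundary term, and the same argument yields $c\le1$.

*Upper bound.* Fix $\delta$ and take $k$ from Lemma 10, supported in $[-A,A]$ with $A\ge1$. Define
$$h(\theta)=\eta\,k\Big(\frac{\theta-\theta_*}\sigma\Big),\qquad G(j)=\frac jN+h\Big(\frac jN\Big).$$
We have $h=O(\eta)$ and $h'=O(\varepsilon)$, and $h'$ has Lipschitz constant $O(\varepsilon/\sigma)$. For large $N$, the function $G$ is therefore increasing with $G(0)=0$ and $G(N)=1$, so $\mathbb Q_G$ is a reweighting of the samples. If $k\le0$, then $\pi_G$ is cautious.

Let $Z=K/N-\theta$. It has mean 0, variance $\theta(1-\theta)/N$, and $\mathbb E|Z|^3=O(N^{-3/2})$. Taylor expansion gives, uniformly in $\theta\in[0,1]$,
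$$N\,\mathbb E[Z\,h(\theta+Z)]=\theta(1-\theta)h'(\theta)+O(\varepsilon N^{-1/4}),$$
$$N\,\mathbb E[h(\theta+Z)^2]=Nh(\theta)^2+O(\varepsilon N^{-1/4}).$$
Hence
$$N\omega(\theta)r_G(\theta)=W(\theta)+\omega(\theta)\big[2\theta(1-\theta)h'(\theta)+Nh(\theta)^2\big]+o(\varepsilon).$$

For $|y|\le A$, (12) and Lemma 10 show that this equals
$$W_*\big(1+\varepsilon(k'+k^2-y^2)\big)+o(\varepsilon)\ \le\ W_*\big(1-(1-\delta)E\varepsilon\big)+o(\varepsilon).$$
For $|y|>A$ the term in square brackets vanishes. Unimodality gives $W(\theta)\le W_*(1-A^2\varepsilon)+o(\varepsilon)$, so the same bound holds there.

Lemma 2 now gives $R(\pi_G)\le R(\mathrm{SAA})\big(1-(1-\delta)E\varepsilon+o(\varepsilon)\big)$. Letting $\delta$ tend to 0 sufficiently slowly as $N\to\infty$ completes the proof. ∎

Replacing $k(y)$ by $-k(-y)$ gives the same constant $\Theta_0$ for policies that never hold less stock than SAA. To obtain the full reduction, a policy must correct SAA in both directions.

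## 6 Conclusions

For prices in $[0,1]$ and quadratic storage cost, MPC never has smaller worst-case regret than SAA, although it can do better for particular distributions. From the worst opening price, the best target policy adds $\sqrt N$ fictitious prices to the sample and reduces worst-case regret by exactly the factor $(1+N^{-1/2})^2$. Selling more than SAA can achieve this reduction as $\beta\to1$ with $N$ fixed. For fixed $\beta$ and large $N$, it can achieve only about 59% of it.

We have not found the exact finite-sample minimax regret over all policies in the original model. Under $R_{\max}$ it lies between (9) and (6), and these bounds are close only when $N$ is large. Our results also do not cover unbounded prices.
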